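# The Optimal Ratio and Regret for Non-monotone DR-Submodular Maximization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which approximation ratios can be learned from bandit feedback in online non-monotone DR-submodular maximization over down-closed convex sets, and at what cost. The answer is governed by one constant $\beta$, given by a variational formula. In dimension $n$ with horizon $T$, the minimax $\alpha$-regret is $\Theta(\min\{T,n^2\})$ for every $0<\alpha<\beta$, and $\Theta(\min\{T,e^{\Theta(n)}\})$ for every $\beta<\alpha<1$. Below the threshold, the optimal regret is attained by an algorithm that observes one reward and solves one convex program per round. Above the threshold, even exponentially many exact gradients at feasible points do not help. Finally, we prove $4/9\le\beta<2\sqrt3-3$, so $\beta$ is strictly smaller than the ratio attainable when infeasible points may be queried. The best previous bandit guarantee was a $0.4013$-regret of $O(T^{4/5})$.

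## 1 Introduction

Continuous DR-submodular functions describe diminishing returns in budget allocation, revenue maximization and probabilistic inference. They are often non-monotone, since spending more can lower the reward. In the online problem, a learner repeatedly picks a point of a down-closed convex set before seeing the reward function. It tries to collect an $\alpha$ fraction of the reward of the best fixed point.

Zhang et al. (2022) studied how this task changes as the feedback weakens. At ratio $1/e$, they obtained regret $O(\sqrt T)$ from many gradients per round, $O(T^{4/5})$ from one gradient, and $O(T^{8/9})$ from bandit feedback. Their work raises two questions. What are the best ratio and regret under bandit feedback? Does the best full-information ratio survive the passage to bandit feedback, as $1/e$ does?

Much is now known when the whole cube may be queried. Aggarwal and Du (2026) reach $2\sqrt3-3\approx0.4641$ online, and Chen et al. (2026) characterize the optimal offline ratio $\chi$. Both works query infeasible points, which a bandit learner can never observe. With feasible queries, the best known ratio is $0.4013$ (Aggarwal and Lu, 2026a).

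This paper answers both questions. The contributions are as follows.

1. We identify a constant $\beta$ at which the minimax bandit $\alpha$-regret jumps from $\Theta(\min\{T,n^2\})$ to $\Theta(\min\{T,e^{\Theta(n)}\})$. The same constant is the threshold for gradient feedback at feasible points.

2. For every $\alpha<\beta$ we give an efficient bandit algorithm whose $\alpha$-regret is $O(n^2)$ at all horizons. The bound involves no smoothness constant, gradient bound or inner radius. With one stochastic gradient at the played point, we obtain $\alpha$-regret $O(\sqrt T)$.

3. We prove $4/9\le\beta<2\sqrt3-3$. Our algorithms therefore improve on the ratio $0.4013$, and bandit feedback has a strictly positive price in the ratio.

We do not obtain a closed form for $\beta$, and the constants in our bounds depend on $\alpha$ in a way that we do not estimate.

### 1.1 Related Work

**Monotone Setting:** Chen, Hassani and Karbasi (2018) attained the optimal ratio $1-1/e$ online. Zhang, Chen, Hassani and Karbasi (2019) carried it to one-shot and bandit feedback.

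**Non-Monotone Setting:** The ratio $1/e$ is due to Bian et al. (2017) offline and to Thang and Srivastav (2021) online. Buchbinder and Feldman (2024) reached $0.401$ offline. With queries throughout the cube, Aggarwal and Lu (2026b) obtained $4/9$, and Aggarwal and Du (2026) obtained $2\sqrt3-3$. The known upper bounds are $8/17$ (Feldman and Kuhnle, 2026) and $0.47044$ (Aggarwal and Lu, 2026b). Table 1 lists the online results that use only feasible points.

*Table 1: Regret over down-closed convex sets when every query is feasible.*

| Method | Ratio | One gradient | Gradient at played point | Bandit |
|---|---|---|---|---|
| Zhang et al. (2022) | $1/e$ | $O(T^{4/5})$ | – | $O(T^{8/9})$ |
| Lu et al. (2026) | $1/e$ | $O(\sqrt T)$ | $O(T^{2/3})$ | $O(T^{4/5})$ |
| Aggarwal and Lu (2026a) | $0.4013$ | $O(\sqrt T)$ | $O(T^{2/3})$ | $O(T^{4/5})$ |
| This paper | every $\alpha<\beta$ (optimal) | $O(\sqrt T)$ | $O(\sqrt T)$ | $\Theta(\min\{T,n^2\})$ |

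**Techniques:** The closest work is Chen et al. (2026). From it we take the use of balanced test functions and LP duality, the joint treatment of small coordinates, and the omission of one band of scales. Our tests are balanced only at feasible points, and their balance condition for small coordinates is an inequality. This changes the constant and requires a new step in the lower bound. We must also turn the dual solution into a rule that works from a single reward.

The reduction to linear rewards follows Pedramfar and Aggarwal (2024), and the gluing step follows Vondrák (2013). One-point estimates come from Flaxman et al. (2005) and barrier regularization from Abernethy et al. (2008). Charging the variance to the learner's own reward goes back to Auer et al. (2002).

## 2 Preliminaries

**Notation:** Vector inequalities are coordinate-wise, as are the product $\odot$, quotient $\oslash$, maximum $\vee$ and minimum $\wedge$. We write $[l,h]$ for a box, $\|\cdot\|$ for the Euclidean norm, and $o=\frac12\mathbf 1$ for the center of a unit cube.

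**DR-Submodularity:** A continuously differentiable function $f$ on a box is DR-submodular, or DR, if $\nabla f(x)\ge\nabla f(y)$ whenever $x\le y$.

**Problem Settings and $\alpha$-regret:** The set $\mathcal C\subseteq[0,1]^n$ is nonempty, compact, convex and down-closed, meaning that $[\mathbf 0,x]\subseteq\mathcal C$ for all $x\in\mathcal C$. An oblivious adversary fixes DR functions $f_1,\dots,f_T:[0,1]^n\to\mathbb R_+$. The learner plays $y_t\in\mathcal C$, and
$$\mathcal R_\alpha(T)=\alpha\max_{x\in\mathcal C}\sum_{t=1}^Tf_t(x)-\mathbb E\sum_{t=1}^Tf_t(y_t).$$
Our algorithms delete the coordinates that vanish on $\mathcal C$. The set then contains a strictly positive point, and we let $x^\circ$ maximize $\sum_i\log x_i$ over $\mathcal C$.

## 3 Algorithms and Main Results

### 3.1 The Threshold

Fix $m\ge1$ and a rational vector $q\in(0,1)^m$. Write the points of $[0,1]^{2m+2}$ as $v=(u,s,a,b)$ with $a,b\in[0,1]^m$. Define
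$$v^*=(1,0,\mathbf 1,\mathbf 0),\qquad \Delta=\{(0,s,w,w):0\le s\le1,\ \mathbf 0\le w\le q\},$$
$$D_0=\partial_u-\partial_s,\qquad D_j=(1-q_j)\partial_{a_j}-q_j\partial_{b_j}\quad(1\le j\le m).$$

**Definition 1.** A function $J$ on $[0,1]^{2m+2}$ is *admissible* if it is nonnegative, DR, nondecreasing in $s$, and has a Lipschitz gradient. It is a *feasible test* if, in addition, $J(v^*)>0$ and
$$D_0J\le0,\qquad D_1J=\dots=D_mJ=0\qquad\text{on }\Delta.\tag{1}$$
Taking the infimum over all $m$, $q$ and feasible tests, set
$$\beta=\inf\frac{\max_\Delta J}{J(v^*)}.$$

To interpret this, think of $m$ blocks of coordinates, where a hidden fraction $q_j$ of block $j$ belongs to the optimum. Then $a_j$ and $b_j$ are the average levels of the hidden and the remaining coordinates. In one further block the hidden fraction is negligible, and $u$ and $s$ are the shares of its budget spent on the two kinds. The optimum is $v^*$, while an uninformed learner stays near $\Delta$.

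**Theorem 1 (Proof in Appendix B).** $\ 4/9\le\beta<0.46401<2\sqrt3-3$.

### 3.2 A Comparison Inequality at Feasible Points

Let $U_0,U_1,\dots,U_n$ be independent with density $\varphi(r)=2\sin^2(\pi r)$ on $[0,1]$, and put $U=(U_1,\dots,U_n)$. For a state $x\in(0,1]^n$ and $\varepsilon\in(0,1/4]$, define
$$Y_x(p)=(1-2\varepsilon)p+\varepsilon\,x\odot(U+U_0\mathbf 1),\qquad \hat f_x(p)=\mathbb Ef(Y_x(p)).\tag{2}$$
If $p\in[\mathbf 0,x]$, then $Y_x(p)\in[\mathbf 0,x]$. The perturbed point is thus feasible whenever $x$ is.

**Theorem 2 (Proof in Appendix C).** *For every $0<\alpha<\beta$ there are constants $\varepsilon\in(0,1/4]$ and $\Lambda\ge1$ and a randomized rule $\mathrm{Draw}_\alpha$ with the following properties. Given any $n$ and $x\in(0,1]^n$, the rule returns $p\in[\mathbf 0,x]$ and $c\in[-\Lambda,\Lambda]^n$ in time $O_\alpha(n)$. Every DR function $f:[0,1]^n\to\mathbb R_+$ and every $x^*\in[0,1]^n$ satisfy*
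$$\alpha f(x^*)\le\mathbb E\big[\hat f_x(p)+\langle c\odot\nabla\hat f_x(p),\,x^*-x\rangle\big].\tag{3}$$

The rule reads a finite rational table. This table is computed once by linear programming, and it does not depend on $n$, $T$ or $\mathcal C$.

For both algorithms below, fix $\alpha<\alpha_1<\beta$ and $\gamma\in(0,1/2)$ with $\alpha_1(1-\gamma)^4\ge\alpha$. Let $\varepsilon$ and $\Lambda$ be the constants of $\mathrm{Draw}_{\alpha_1}$.

### 3.3 One-shot Online Maximization

**Assumption 1.** After playing $y_t$, the learner sees $\widetilde\nabla f_t(y_t)$. Its conditional mean is $\nabla f_t(y_t)$, and the conditional mean of its squared norm is at most $G^2$.

> **Algorithm 1.** Set $x_1=x^\circ$ and $\eta=\mathrm{diam}(\mathcal C)/(\Lambda G\sqrt T)$. For $t=1,\dots,T$:
> 1. Draw $(p,c)$ from $\mathrm{Draw}_{\alpha_1}(x_t)$ and play $y_t=Y_{x_t}(p)$.
> 2. Set $g_t=(1-2\varepsilon)\,c\odot\widetilde\nabla f_t(y_t)$.
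> 3. Let $x_{t+1}$ be the projection of $x_t+\eta g_t$ onto $(1-\gamma)\mathcal C+\gamma x^\circ$.

**Theorem 3 (Proof in Appendix D).** *Under Assumption 1, Algorithm 1 achieves $\mathcal R_\alpha(T)\le\Lambda G\,\mathrm{diam}(\mathcal C)\sqrt T$.*

### 3.4 Bandit Online Maximization

**Assumption 2.** Each $f_t$ is at most $1$ on $\mathcal C$, and the learner sees only $r_t=f_t(y_t)$.

> **Algorithm 2.** Set $\Gamma=2\pi\Lambda/(\varepsilon\sqrt\gamma)$ and $\eta=\gamma/(\Gamma^2n)$. For $t=1,2,\dots$:
> 1. Let $x_t$ maximize $\eta\sum_{\tau<t}\langle g_\tau,x\rangle+\sum_i\log x_i$ over $\mathcal C$.
> 2. Draw $(p,c)$ from $\mathrm{Draw}_{\alpha_1}(x_t)$, and draw $U_0,\dots,U_n$ from $\varphi$.
> 3. With probability $\gamma$, pick $i\in\{1,\dots,n\}$ uniformly and redraw $U_i$ from the density $2\cos^2(\pi r)$.
> 4. Play $y_t=Y_{x_t}(p)$ and observe $r_t$.
> 5. With $\xi_i=-\cot(\pi U_i)$ and $W=1-\gamma+\gamma\|\xi\|^2/n$, set
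> $$g_t=\frac{2\pi(1-2\varepsilon)}{\varepsilon}\cdot\frac{r_t}{W}\;(c\odot\xi)\oslash x_t .$$

Step 3 keeps the estimate bounded without biasing it.

**Theorem 4 (Proof in Appendix D).** *Under Assumption 2, Algorithm 2 achieves, for every $T$,*
$$\mathcal R_\alpha(T)\le\frac{\Gamma^2\log(1/\gamma)}{\gamma}\,n^2.$$

**Remark 1.** The proof is unchanged if $r_t$ is a $[0,1]$-valued unbiased estimate of $f_t(y_t)$. By Theorem 1, the bound applies at the ratios $1/e$ and $0.4013$, where the previous bounds grow polynomially in $T$.

### 3.5 Matching Lower Bounds

**Theorem 5 (Proof in Appendix E).** *Let $\beta<\alpha\le1$. There is $c>0$ such that, for all large $n$, some partition-matroid polytope $\mathcal C\subseteq[0,1]^n$ has the following property. Suppose a learner makes at most $e^{cn}$ exact value and gradient queries in $\mathcal C$ per round, before or after acting. Then for every $T$ there are DR rewards with values in $[0,1]$ and Lipschitz gradients for which*
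$$\mathcal R_\alpha(T)\ge c\min\{T,e^{cn}\}.$$

Let $\mathcal R^*_\alpha(n,T)$ be the minimax $\alpha$-regret under Assumption 2, for the worst set $\mathcal C\subseteq[0,1]^n$.

**Theorem 6 (Proof in Appendix E).** *Fix $\alpha\in(0,1)$ with $\alpha\ne\beta$. There are $c,C>0$ such that, for all large $n$ and all $T$,*
$$\begin{aligned}c\min\{T,n^2\}&\le\mathcal R^*_\alpha(n,T)\le C\min\{T,n^2\}&&\text{if }\alpha<\beta,\\ c\min\{T,e^{cn}\}&\le\mathcal R^*_\alpha(n,T)\le\min\{T,e^{Cn}\}&&\text{if }\alpha>\beta.\end{aligned}$$

**Remark 2.** All three algorithms of Zhang et al. (2022) query only feasible points. Under that restriction, Theorems 3–5 show that many gradients, one gradient and one reward all have threshold $\beta$. The case $T=1$ of Theorem 5 covers offline algorithms as well. In contrast, one unrestricted query per round gives the ratio $2\sqrt3-3>\beta$ (Aggarwal and Du, 2026). The whole loss in ratio under bandit feedback is therefore due to the location of the observations.

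## 4 Conclusion

For non-monotone DR-submodular rewards over down-closed convex sets, every ratio below $\beta$ can be learned efficiently from bandit feedback with total regret of order $n^2$, and this order is optimal. Every ratio above $\beta$ costs exponentially much. The value of $\beta$ within $[4/9,\,0.46401)$ and the regret at $\alpha=\beta$ are not determined here.

## References

- J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT, 2008.
- V. Aggarwal, D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
- V. Aggarwal, Y. Lu. Online non-monotone DR-submodular maximization beyond $1/e$ with feasible gradient queries. arXiv:2609.02145, 2026a.
- V. Aggarwal, Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026b.
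- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- A. Bian, K. Levy, A. Krause, J. Buhmann. Continuous DR-submodular maximization: structure and algorithms. NeurIPS, 2017.
- N. Buchbinder, M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC, 2024.
- L. Chen, H. Hassani, A. Karbasi. Online continuous submodular maximization. AISTATS, 2018.
- S. Chen, Y. Gao, K. Lin, X. Sun, J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790, 2026.
- A. Cohen, T. Hazan, T. Koren. Tight bounds for bandit combinatorial optimization. COLT, 2017.
- M. Feldman, A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.
- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.
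- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- Y. Lu, H. Jadav, M. Pedramfar, R. Singh, V. Aggarwal. Upper-linearizability of online non-monotone DR-submodular maximization over down-closed convex sets. arXiv:2602.20578, 2026.
- M. Pedramfar, V. Aggarwal. From linear to linearizable optimization. NeurIPS, 2024.
- N. K. Thang, A. Srivastav. Online non-monotone DR-submodular maximization. AAAI, 2021.
- J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.
- M. Zhang, L. Chen, H. Hassani, A. Karbasi. Online continuous submodular maximization: from full-information to bandit feedback. NeurIPS, 2019.
- Q. Zhang, Z. Deng, Z. Chen, K. Zhou, H. Hu, Y. Yang. Online learning for non-monotone submodular maximization: from full information to bandit feedback. arXiv:2208.07632, 2022.

## Appendix A. Basic Properties of DR-Submodular Functions

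We use three standard facts (Bian et al., 2017).

- A DR function is concave along nonnegative directions. Hence $f(v')\le f(v)+\langle\nabla f(v),v'-v\rangle$ whenever $v'\ge v$ or $v'\le v$.
- It satisfies $f(v\vee v')+f(v\wedge v')\le f(v)+f(v')$.
- It remains DR after composition with an affine map whose linear part is nonnegative.

For a random point $V$ in a box $[l,h]$, define a random vertex $V^\uparrow$ as follows. Draw one uniform $\Theta\in[0,1]$. Put $V_i^\uparrow=h_i$ if $l_i+\Theta(h_i-l_i)<\mathbb EV_i$, and $V_i^\uparrow=l_i$ otherwise.

**Lemma 1.** *Let $f$ be nonnegative and DR on a unit cube, and let $\varepsilon\in[0,1]$.*

1. *$\mathbb Ef(V)\ge\mathbb Ef(V^\uparrow)$.*
2. *Suppose that $V\in[\mathbf 0,y]$ and $\mathbb EV\ge(1-\varepsilon)y$, or that $V\in[y,\mathbf 1]$ and $\mathbb EV\le(1-\varepsilon)y+\varepsilon\mathbf 1$. Then $\mathbb Ef(V)\ge(1-\varepsilon)f(y)$.*
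3. *If $(1-\varepsilon)y\le v\le(1-\varepsilon)y+\varepsilon\mathbf 1$, then $f(v)\ge(1-\varepsilon)^2f(y)$. In particular, $f\le4f(o)$ everywhere.*

*Proof.* By concavity in each coordinate, rounding the coordinates of $V$ independently to $\{l_i,h_i\}$, with their means preserved, does not increase $\mathbb Ef$. Among distributions on vertices with given marginals, the one supported on a chain minimizes the mean of a submodular function (Lovász, 1983). This proves part 1. In part 2, $V^\uparrow=y$ with probability at least $1-\varepsilon$. For part 3, apply part 2 to pass from $y$ to $v\wedge y$, and again to pass from $v\wedge y$ to $v$. ∎

## Appendix B. Proofs in Section 3.1

### B.1 Proof that $\beta\ge4/9$

Let $J$ be a feasible test. On $\Delta$ put $d_0=\partial_sJ$ and $d_j=(\partial_{a_j}+\partial_{b_j})J$. Then (1) reads
$$\partial_uJ\le d_0,\qquad\partial_{a_j}J=q_jd_j,\qquad\partial_{b_j}J=(1-q_j)d_j.$$
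Call $j$ *high* if $q_j\ge1/2$ and *low* otherwise. For $\theta\in[0,3]$ define
$$\text{high }j:\quad\theta_j=5-4q_j,\qquad w^\theta_j=\frac{\mathbb 1[\theta\le\theta_j]}{\theta_j},\qquad c_j=0;$$
$$\text{low }j:\quad w_j^\theta=w_j=\frac{q_j}{1+q_j},\qquad c_j=\frac{q_j(1-2q_j)}{2(1-q_j^2)}.$$
The map $q/(1+q)$ is the one used by Aggarwal and Lu (2026b). We have $c\le w^\theta\le q$, so $z^\theta=(0,1,w^\theta,w^\theta)$ lies in $\Delta$. Write $d_j^\theta=d_j(z^\theta)$, and let
$$P^\theta=(1,1,\mathbf 1,w^\theta),\qquad Q^\theta=(0,\tfrac12,w^\theta,c).$$

**Upper bounds on $J(P^\theta)$ and $J(Q^\theta)$.** Since $Q^\theta\le z^\theta$,
$$J(Q^\theta)\le J(z^\theta)-\tfrac12d_0^\theta-\sum_j(1-q_j)(w_j^\theta-c_j)d_j^\theta.\tag{4}$$

To go from $z^\theta$ to $P^\theta$, first raise $a_j$ from $0$ to $1$ for each high $j$ with $\theta_j<\theta$, in decreasing order of $\theta_j$. Let $\delta_j$ be the gains along the same sequence of moves when each $a_j$ is raised only to $1/\theta_j$. By the DR property, the actual gain at step $j$ is at most $\theta_j\delta_j$. Telescoping gives
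$$\sum_j\theta_j\delta_j=\int_0^\theta\sum_{j:\,r\le\theta_j<\theta}\delta_j\,dr=\int_0^\theta\big[J(0,1,w^r,w^\theta)-J(z^\theta)\big]dr .$$
The point $(0,1,w^r,w^\theta)$ lies below $z^r$, so we bound its value by the tangent at $z^r$. We bound the remaining increases of $u$ and $a$ by the gradient at $z^\theta$. This gives
$$\begin{aligned}J(P^\theta)\le{}&J(z^\theta)+d_0^\theta+\sum_{j:\,w_j^\theta>0}q_j(1-w_j^\theta)d_j^\theta\\&+\int_0^\theta\Big[J(z^r)-J(z^\theta)-\sum_{j:\,r\le\theta_j<\theta}\frac{1-q_j}{\theta_j}d_j^r\Big]dr.\end{aligned}\tag{5}$$

Add twice (4) to (5) and integrate over $\theta\in[0,3]$. The terms $d_0^\theta$ cancel. For low $j$, the coefficient of $d_j^\theta$ is $q_j(1-w_j)-2(1-q_j)(w_j-c_j)=0$. For high $j$, the term $d_j^\theta$ occurs only when $\theta\le\theta_j$, with coefficient
$$\theta_j^{-1}\big[q_j(\theta_j-1)-2(1-q_j)-(3-\theta_j)(1-q_j)\big]=0.$$
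Hence
$$\int_0^3\big[J(P^\theta)+2J(Q^\theta)\big]d\theta\le\int_0^3(6-2\theta)J(z^\theta)\,d\theta\le9\max_\Delta J.$$
Draw $\theta$ uniformly from $[0,3]$. Let $V=P^\theta$ with probability $1/3$ and $V=Q^\theta$ otherwise. We have shown that $\mathbb EJ(V)\le\max_\Delta J$.

**Lower bound on $\mathbb EJ(V)$.** The point $V$ lies in $[l,\mathbf 1]$, where $l=(0,\frac12,c,c)\in\Delta$. Its means are in the first row below.

| | $u$ | $s$ | high $a_j$ | high $b_j$ | low $a_j$ | low $b_j$ |
|---|---|---|---|---|---|---|
| $\mathbb EV$ | $\frac13$ | $\frac23$ | $\frac59$ | $\frac19$ | $\frac{1+2w_j}3$ | $\frac{w_j+2c_j}3$ |
| $\frac15(9\mathbb EV-4l)$ | $\frac35$ | $\frac45$ | $1$ | $\frac15$ | $1-\frac{4c_j}{5q_j}$ | $\frac{q_j(4-5q_j)}{5(1-q_j^2)}$ |

Since $\mathbb EV\le l+\frac59(\mathbf 1-l)$, we have $V^\uparrow=l$ whenever $\Theta>5/9$. Let $V'$ be $V^\uparrow$ conditioned on $\Theta\le5/9$. Its mean is the second row, and Lemma 1 gives
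$$\mathbb EJ(V)\ge\tfrac49J(l)+\tfrac59\mathbb EJ(V').$$
For every $\rho\in[0,1]$, the point $\rho l$ lies in $\Delta$ and below $V'$. Therefore
$$\mathbb EJ(V'\vee v^*)-\mathbb EJ(V')\le\tfrac45\Big(\tfrac12d_0+\sum_jc_jd_j\Big)(\rho l)=\tfrac45\frac{d}{d\rho}J(\rho l).$$
Integrating over $\rho$ bounds the left side by $\frac45J(l)$. Thus $\mathbb EJ(V)\ge\frac59\mathbb EJ(V'\vee v^*)$.

Each $b_j$ has mean at most $1/5$ under $V'$, because $1-q_j^2-q_j(4-5q_j)=(1-2q_j)^2$. Resetting $s$ to $0$ does not increase $J$. Part 2 of Lemma 1 now gives $\mathbb EJ(V'\vee v^*)\ge\frac45J(v^*)$. We conclude that $\max_\Delta J\ge\frac49J(v^*)$. ∎

### B.2 Proof that $\beta<0.46401$

Our test deforms the quadratic and cubic examples of Aggarwal and Du (2026, Theorem 3.4). Let
$$\omega=\frac{e-1}{e+1},\qquad B(s)=(1+\omega)(1-e^{-s})-\omega s.$$
The function $B$ is concave, with $B(0)=0$, $B(1)=\omega$ and $B'=1-B-\omega s$. On $[0,1]$ it follows that $0<B'\le1$ and $\omega s\le B\le s$.

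Take $m=2$ and $q=(\frac12,q')$. Call the two pairs of variables $(a,b)$ and $(a',b')$, and put $r=q'a'+(1-q')b'$. With $\lambda=\sqrt3-1$, define
$$F_s=s-(s-B(s))ab+u\big[1-b'-\omega sb-(B(s)-\omega s)ab\big],$$
$$J=(1-r)F_s+rF_1+\lambda(a+b-2ab).$$

*Admissibility.* For fixed $s$, the function $F_s$ is multilinear with nonpositive mixed partial derivatives. Moreover,
$$\partial_sF_s=(1-b)+b(1-a)(1-\omega u)+ab(1-u)B'(s).$$
This is nonnegative and nonincreasing in every variable, since $1\ge1-\omega u\ge(1-u)B'\ge0$ and $B''\le0$. Hence $F_1-F_s$ is also nonincreasing in every variable. So $J$ is DR with $r$ as a free variable, and it stays DR after $r$ is substituted. It is nondecreasing in $s$. It is nonnegative because $F_s\ge F_0=u(1-b')$.

*Condition (1).* At $u=0$, the function $J$ is symmetric in $a,b$ and depends on $a',b'$ only through $r$. Thus $D_1J=D_2J=0$ on $\Delta$. On $\Delta$ we have $b'=r$ and $a=b=t\le\frac12$, so
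$$\partial_uJ=(1-r)\big[1-t(1-t)\omega s-t^2B\big]-r\omega t\le(1-r)\big[1-t^2(\omega s+B)\big]=\partial_sJ.$$

*The ratio.* We have $J(v^*)=1+q'+\lambda$. On $\Delta$,
$$J\le1-(1-\omega)t^2+2\lambda t(1-t)\le1+\frac{\lambda^2}{2\lambda+1-\omega}.$$
Letting $q'\to1$ gives
$$\beta\le\frac1{2+\lambda}\Big(1+\frac{\lambda^2}{2\lambda+1-\omega}\Big)=0.464004\ldots$$
This expression increases with $\omega$, and it equals $2\sqrt3-3$ at $\omega=2\sqrt3-3$. The strict separation is thus the inequality $\frac{e-1}{e+1}=0.4621\ldots<2\sqrt3-3$. ∎

## Appendix C. Proofs in Section 3.2

### C.1 A Finite Table

Call an admissible $J$ *$M$-regular* if, for all $v,v'$,
$$\|\nabla J(v)\|_\infty\le MJ(o),\qquad\|\nabla J(v)-\nabla J(v')\|_\infty\le MJ(o)\|v-v'\|_1.$$

**Lemma 2.** *Fix $q$, a positive integer $M$ and a rational $\alpha'\in(0,\beta)$. One can compute a finite set $Z\subseteq\Delta$, a probability vector $(\nu_z)_{z\in Z}$, and numbers $\lambda_{zj}$ with $\lambda_{z0}\ge0$, such that every $M$-regular $J$ satisfies*
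$$\alpha'J(v^*)\le\sum_{z\in Z}\Big[\nu_zJ(z)+\sum_{j=0}^m\lambda_{zj}D_jJ(z)\Big].\tag{6}$$

*Proof.* For $N\ge2$, consider the grid of mesh $1/N!$ in the cube. Introduce an unknown value $J_v$ and an unknown gradient $G_v$ at each grid point. Let $\mathcal P_N$ be the polytope defined by
$$J_o=1,\quad0\le J_v\le4,\quad\|G_v\|_\infty\le M,\quad(G_v)_s\ge0,\quad G_v\ge G_{v'}\ \text{ for }v\le v',$$
$$\|G_v-G_{v'}\|_\infty\le M\|v-v'\|_1,\qquad|J_{v'}-J_v-\langle G_v,v'-v\rangle|\le M\|v-v'\|_1^2.$$
At each grid point $z\in\Delta$, add condition (1) for $G_z$ and the constraint $J_z\le\alpha'J_{v^*}$. We claim that this linear system is infeasible for some $N$.

Suppose not. The unknowns are bounded and the grids are nested, so a diagonal subsequence of solutions converges at every rational point. The limit satisfies all the constraints. It extends by continuity to an admissible $J$ with gradient $G$. This $J$ obeys (1), $J(o)=1$ and $\max_\Delta J\le\alpha'J(v^*)$. Since $\alpha'<\beta$, we must have $J(v^*)=0$, and so $J=0$ on $\Delta$.

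Take $z$ in the relative interior of $\Delta$. Then $\partial_uJ(z)\le\partial_sJ(z)=0$, so $J$ still vanishes after $u$ is raised to $\frac12$. That point is interior to the cube. Part 3 of Lemma 1 then forces $J(o)=0$, a contradiction.

Find an infeasible system by trying $N=2,3,\dots$. Farkas' lemma gives rational multipliers $\nu_z\ge0$ and $\lambda_{zj}$, with $\lambda_{z0}\ge0$, such that
$$\sum_z\nu_z(J_z-\alpha'J_{v^*})+\sum_{z,j}\lambda_{zj}D_jJ(z)>0\quad\text{on }\mathcal P_N,$$
where the derivatives are read from $G_z$. The constant function $1$ lies in $\mathcal P_N$, so $\sum_z\nu_z>0$. Rescale this sum to $1$. Every nonzero $M$-regular $J$, divided by $J(o)$, restricts to a point of $\mathcal P_N$. This proves (6). ∎

### C.2 Smoothing

**Lemma 3.** *Let $f$ be nonnegative and DR, and let $x\in(0,1]^n$. Then $\hat f=\hat f_x$ is nonnegative, DR and twice continuously differentiable, and $\hat f\ge(1-2\varepsilon)^2f$. With $\xi_i=-\cot(\pi U_i)$,*
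$$x\odot\nabla\hat f(p)=\frac{2\pi(1-2\varepsilon)}{\varepsilon}\,\mathbb E\big[f(Y_x(p))\,\xi\big],\qquad x^\top\nabla^2\hat f(p)\,x\ge-\Big(\frac{2\pi}\varepsilon\Big)^2\hat f(p).\tag{7}$$

*Proof.* Averaging preserves nonnegativity and the DR property. The lower bound on $\hat f$ is part 3 of Lemma 1. The first identity is integration by parts in $U_i$, using $\varphi(0)=\varphi(1)=0$ and $\varphi'/\varphi=2\pi\cot(\pi r)$. Its right side is continuously differentiable in $p$.

Let $h(r)=\mathbb E[f(Y_x(p))\mid U_0=r]\ge0$. Since $\varphi'$ also vanishes at $0$ and $1$, two integrations by parts in $U_0$ give
$$x^\top\nabla^2\hat f(p)\,x=\Big(\frac{1-2\varepsilon}{\varepsilon}\Big)^2\int_0^1\varphi''h .$$
Finally, $\varphi''=4\pi^2(1-\varphi)\ge-4\pi^2\varphi$. ∎

### C.3 Proof of Theorem 2

Choose a rational $\alpha'\in(\alpha,\beta)$ and an integer $1/\varepsilon\ge4$ such that
$$(\alpha'-\varepsilon)(1-2\varepsilon)^3\ge(1+2\varepsilon)\alpha.$$
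Put $\delta_k=(\varepsilon^2/4)^k$, and fix $k\in\{1,\dots,1/\varepsilon\}$ for now. Let $q_j=(1-\varepsilon)^j$ for $1\le j\le m$, where $m$ is the least index with $q_m\le\delta_k$. Then $q_m\ge\delta_k/2$.

**Step 1: reduction to a fixed dimension.** Call coordinate $i$ *large* if $x_i\ge\delta_k$, *small* if $x_i<\delta_{k+1}$, and *omitted* otherwise. For large $i$, let $j(i)$ be the least $j\ge1$ with $q_j\le x_i$. Put
$$\tilde x_i=x_i^*\,q_{j(i)}/x_i\in[(1-\varepsilon)x_i^*,\,x_i^*].$$
Define a linear map with nonnegative coefficients by
$$\Phi(u,s,a,b)_i=\begin{cases}\tilde x_ia_{j(i)}+(1-\tilde x_i)b_{j(i)}&i\text{ large},\\(1-\varepsilon)(ux_i^*+sx_i)&i\text{ small},\\0&i\text{ omitted}.\end{cases}$$
It maps the unit cube into $[0,1]^n$, with all small coordinates at most $1-\varepsilon/2$. Thus $H=\hat f\circ\Phi$ is nonnegative and DR. For $z\in\Delta$, the point $\Phi(z)$ lies in $[\mathbf 0,x]$ and does not depend on $x^*$. The chain rule gives
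$$\begin{aligned}D_0H(z)&=(1-\varepsilon)\sum_{i\text{ small}}(x_i^*-x_i)\,\partial_i\hat f(\Phi(z)),\\ D_jH(z)&=\sum_{i:\,j(i)=j}\frac{q_j}{x_i}(x_i^*-x_i)\,\partial_i\hat f(\Phi(z))\qquad(j\ge1).\end{aligned}\tag{8}$$

**Step 2: an admissible function.** Let $z_0=q_m(0,1,\mathbf 1,\mathbf 1)\in\Delta$ and $\kappa=\varepsilon(H(v^*)+H(z_0))$. Define
$$J(u,s,a,b)=(1-u)H(0,s,a,b)+uH(1,s,a,b)+\kappa s.$$
This function is nonnegative and DR. We check that it is nondecreasing in $s$.

Let $x_{\rm sm}$ be $x$ restricted to its small coordinates. The point $\Phi(\mathbf 1)+\frac{\varepsilon}{2\delta_{k+1}}x_{\rm sm}$ lies in the cube, so $\hat f$ is nonnegative there. The tangent bound at $\Phi(\mathbf 1)$ yields
$$\partial_sH\ge\partial_sH(\mathbf 1)\ge-\frac{2\delta_{k+1}}\varepsilon H(\mathbf 1)\ge-\varepsilon q_mH(\mathbf 1).$$
Submodularity, followed by concavity along the ray through $z_0$, gives
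$$H(\mathbf 1)\le H(v^*)+H(0,1,\mathbf 1,\mathbf 1)\le H(v^*)+H(z_0)/q_m.$$
Hence $\partial_sH\ge-\kappa$, and $J$ is admissible.

**Step 3: regularity.** By Lemma 1, each of $H(0,\cdot)$, $H(1,\cdot)$ and $\kappa$ is at most $4J(o)$. The columns of $\Phi$ for the variables $s,a_j,b_j$ lie in $[\mathbf 0,x/q_m]$, and all entries of $\nabla^2\hat f$ are nonpositive. By (7), all second partial derivatives of $H(0,\cdot)$ and $H(1,\cdot)$ are therefore at most $4M_0J(o)$ in absolute value, where $M_0=(2\pi/(\varepsilon q_m))^2$. By the mean value theorem, their first partial derivatives are at most $4(M_0+1)J(o)$ in absolute value. So $J$ is $M$-regular with $M=\lceil8(M_0+1)\rceil$, which depends only on $\varepsilon$ and $k$.

**Step 4: the rule.** Take the table of Lemma 2 for $q,M,\alpha'$. Add $z_0$ to $Z$ with zero weights if it is missing. We have $J(v^*)=H(v^*)$. On $\Delta$ we have $J\le H+\kappa$ and $D_jJ=D_jH$ for $j\ge1$, and concavity of $H$ in $u$ gives $D_0J\le D_0H$. Since $\lambda_{z0}\ge0$, inequality (6) implies
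$$(\alpha'-\varepsilon)H(v^*)\le\varepsilon H(z_0)+\sum_z\Big[\nu_zH(z)+\sum_j\lambda_{zj}D_jH(z)\Big].\tag{9}$$
Put $\bar\nu_z=\nu_z+\varepsilon\mathbb 1[z=z_0]+\varepsilon/|Z|$. These numbers are positive and sum to $1+2\varepsilon$.

The rule $\mathrm{Draw}_\alpha$ picks $k$ uniformly, and then picks $z$ from the table for $k$ with probability $\bar\nu_z/(1+2\varepsilon)$. It returns $p=\Phi(z)$ and
$$c_i=\frac{\lambda_{z,j(i)}\,q_{j(i)}}{\bar\nu_z\,x_i}\ \ (i\text{ large}),\qquad c_i=\frac{(1-\varepsilon)\lambda_{z0}}{\bar\nu_z}\ \ (i\text{ small}),\qquad c_i=0\ \ (i\text{ omitted}).$$
There are finitely many tables and $q_{j(i)}\le x_i$, so $|c_i|$ is bounded by a constant $\Lambda$. By (8), (9) and $H\ge0$, the right side of (3) is at least
$$\frac{\alpha'-\varepsilon}{1+2\varepsilon}\,\mathbb E_k\hat f(\Phi(v^*)).$$
We always have $\Phi(v^*)\le x^*$. Each coordinate is omitted for at most one $k$, so $\mathbb E_k\Phi(v^*)\ge(1-2\varepsilon)x^*$. Lemmas 1 and 3 give $\mathbb E_k\hat f(\Phi(v^*))\ge(1-2\varepsilon)^3f(x^*)$, and (3) follows. ∎

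## Appendix D. Proofs in Sections 3.3 and 3.4

Let $x^*$ maximize $\sum_tf_t$ over $\mathcal C$, and put $\bar x=(1-\gamma)x^*+\gamma x^\circ$. By Lemma 1, $f_t(\bar x)\ge(1-\gamma)^2f_t(x^*)$. In round $t$, write $\hat f_t$ for the smoothing (2) of $f_t$ at the state $x_t$.

**Proof of Theorem 3.** Given the past and $(p,c)$, the mean of $f_t(y_t)$ is $\hat f_t(p)$ and the mean of $g_t$ is $c\odot\nabla\hat f_t(p)$. Inequality (3) at $\bar x$ therefore gives $\mathcal R_\alpha(T)\le\mathbb E\sum_t\langle g_t,\bar x-x_t\rangle$. Projections do not increase distances, so
$$2\eta\langle g_t,\bar x-x_t\rangle\le\|x_t-\bar x\|^2-\|x_{t+1}-\bar x\|^2+\eta^2\|g_t\|^2.$$
Sum over $t$ and use $\mathbb E\|g_t\|^2\le\Lambda^2G^2$. ∎

**Proof of Theorem 4.** Note that $2\cos^2(\pi r)=\varphi(r)\cot^2(\pi r)$. So after step 3, the vector $U$ has density $W$ relative to its law in (2). Condition on the past and on $(p,c)$. By (7) and $W\ge1-\gamma$,
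$$\mathbb Eg_t=c\odot\nabla\hat f_t(p),\qquad\mathbb Er_t\ge(1-\gamma)\hat f_t(p).$$
Writing $S=\mathbb E\sum_tr_t$, inequality (3) gives
$$\alpha_1(1-\gamma)^2\sum_tf_t(x^*)\le\frac S{1-\gamma}+\mathbb E\sum_t\langle g_t,\bar x-x_t\rangle.\tag{10}$$

The AM–GM inequality gives $\|\xi\|/W\le\sqrt{n/\gamma}$. Hence the vector $h_t=\eta\,x_t\odot g_t$ satisfies
$$\|h_t\|^2\le\eta^2\Gamma^2nr_t^2\le\eta\gamma r_t\le\tfrac14.$$
Let $\Psi_t(x)=\eta\sum_{\tau\le t}\langle g_\tau,x\rangle+\sum_i\log x_i$. Take a positive $x\in\mathcal C$ and put $d=x\oslash x_t-\mathbf 1$. First-order optimality of $x_t$ for $\Psi_{t-1}$ gives
$$\Psi_t(x)\le\Psi_{t-1}(x_t)+\eta\langle g_t,x_t\rangle+\sum_i\big[\log(1+d_i)-d_i+h_{t,i}d_i\big].$$
The $i$-th summand is at most $-\log(1-h_{t,i})-h_{t,i}\le h_{t,i}^2$. Take $x=x_{t+1}$ and telescope. Using $\Psi_T(\bar x)\le\Psi_T(x_{T+1})$ and $\bar x\ge\gamma x^\circ=\gamma x_1$, we obtain
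$$\sum_t\langle g_t,\bar x-x_t\rangle\le\frac{n\log(1/\gamma)}\eta+\gamma\sum_tr_t.$$
Substitute this into (10). Since $\frac1{1-\gamma}+\gamma\le(1-\gamma)^{-2}$, multiplying by $(1-\gamma)^2$ yields
$$\alpha\sum_tf_t(x^*)\le S+\frac{n\log(1/\gamma)}\eta=S+\frac{\Gamma^2\log(1/\gamma)}{\gamma}n^2.\qquad∎$$

## Appendix E. Proofs in Section 3.5

### E.1 Proof of Theorem 5

Fix a feasible test $J$ with $\max_\Delta J<\alpha J(v^*)$. Replace it by its linear interpolation between $u=0$ and $u=1$. This preserves admissibility and the ratio. It also preserves (1), since it can only lower $\partial_uJ$ at $u=0$.

All functions below have Lipschitz gradients, so the DR property can be checked on second derivatives almost everywhere. Write $w_j=q_ja_j+(1-q_j)b_j$. We choose small constants $\kappa$, $\tau$ and $\eta$, in this order.

**Step 1: making room.** Assume $(1+\kappa)q\le\mathbf 1$, and put $\sigma=1-2\kappa$. On the box $\Omega=[0,1]\times[0,1+\kappa]\times[0,1]^{2m}$ define
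$$J_1=\frac1\kappa\int_0^\kappa J(\sigma u,\sigma s+r,\sigma a,\sigma b)\,dr=H(s,a,b)+u\,S(s,a,b).$$
This function is admissible on $\Omega$. It satisfies (1) on the larger set
$$\Delta^+=\{(0,s,w,w):0\le s\le1+\kappa,\ \mathbf 0\le w\le(1+\kappa)q\}.$$
Because of the averaging, $E=\partial_sH-S$ has a Lipschitz gradient. Also $E\ge0$ on $\Delta^+$.

**Step 2: turning $D_0\le0$ into an equality.** Choose a smooth $\varrho:\mathbb R\to\mathbb R_+$ with $0\le\varrho'\le1$ and $\varrho(t)=t+\kappa$ for $t\ge0$. Put
$$\ell(u)=\tau(1-e^{-u/\tau}),\qquad R=1-\exp\Big(-u-s-\sum_jw_j\Big),$$
$$J_2=J_1+\kappa s+\ell(u)\varrho(E)+2\kappa R.$$
On $\Omega$, all second partial derivatives of $R$ are at most some $-c_0<0$.

Consider the second derivatives of $J_1+\ell\varrho(E)$. The $uu$ entry is $\ell''\varrho\le0$. For any other variable $i$, the $ui$ entry is
$$(1-\ell'\varrho')\,\partial_iS+\ell'\varrho'\,\partial_i\partial_sH\le0.$$
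The remaining entries are at most $O(\tau)$. So for small $\tau$, the function $J_2-\kappa R$ is DR and $\partial_sJ_2\ge\kappa/2$.

Since $\ell(0)=0$ and $\ell'(0)=1$, we have $D_jJ_2=0$ on $\Delta^+$ for all $j\ge0$. Also $J_2\ge0$. If $\kappa$ and then $\tau$ are small enough, $\max_\Delta J_2<\alpha J_2(v^*)$.

**Step 3: gluing.** Let $\Pi v=(0,u+s,w,w)$ and $d=v-\Pi v$. The map $\Pi$ is a linear projection with nonnegative entries. If $\Pi v\in\Delta^+$, Step 2 says that $\nabla J_2(\Pi v)$ is orthogonal to $\ker\Pi$. At such points, $K=J_2\circ\Pi-J_2$ therefore satisfies
$$|K|=O(\|d\|^2),\qquad\|\nabla K\|=O(\|d\|).$$

Take two smooth cutoffs with values in $[0,1]$. The function $\zeta(v)$ equals $1$ when $(u+s,w)\le(1+\kappa/3)(1,q)$, and it vanishes unless $(u+s,w)\le(1+2\kappa/3)(1,q)$. The function $h$ equals $1$ on $[-\infty,-2]$ and $0$ on $[-1,\infty)$. Define
$$\vartheta=\zeta\cdot h(\eta\log\|d\|),\qquad J_3=J_2+\vartheta K.$$
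On the support of $\vartheta$ we have $\|d\|\le e^{-1/\eta}\le\eta$, and $\|d\|\|\nabla\vartheta\|+\|d\|^2\|\nabla^2\vartheta\|=O(\eta)$. Hence
$$\nabla^2J_3=(1-\vartheta)\nabla^2J_2+\vartheta\nabla^2(J_2\circ\Pi)+O(\eta),\qquad\partial_sJ_3=\partial_sJ_2+O(\eta).$$
Both Hessians on the right have all entries at most $-\kappa c_0$, because $R\circ\Pi=R$. At each point, $J_3$ is a convex combination of nonnegative values. So $J_3$ is admissible on $\Omega$ for small $\eta$.

Moreover, $J_3(v^*)=J_2(v^*)$, and $J_3=J_2\circ\Pi$ wherever $\zeta=1$ and $\|d\|<\rho:=e^{-2/\eta}$. Rescale $J_2$ and $J_3$ by a common factor so that $J_3\le1$.

**Step 4: hiding the optimum.** Fix an integer $L\ge8/\rho$. Let $N$ be the largest integer such that $Nq$ is integral and $(L+m)N\le n$. Take a block $I_0$ of $LN$ coordinates and blocks $I_1,\dots,I_m$ of $N$ coordinates each. Writing $x(I)=\sum_{i\in I}x_i$, let
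$$\mathcal C=\{x\in[0,1]^n:\ x(I_0)\le N,\ \ x(I_j)\le q_jN\text{ for }j\ge1\}.$$
Independently choose uniformly random sets $A_0\subseteq I_0$ of size $N$ and $A_j\subseteq I_j$ of size $q_jN$. Given $x$, define $v=(u,s,a,b)$ by
$$u=\frac{x(A_0)}N,\quad s=\frac{x(I_0\setminus A_0)}N,\quad a_j=\frac{x(A_j)}{q_jN},\quad b_j=\frac{x(I_j\setminus A_j)}{(1-q_j)N}.$$
Let $\psi:[0,\infty)\to[0,1+\kappa]$ be smooth, concave, nondecreasing, and equal to the identity on $[0,1+\kappa/3]$. Put
$$f_A(x)=J_3(u,\psi(s),a,b).$$
This function is DR on the whole cube, because $J_3$ is DR and nondecreasing in $s$. The indicator vector of $\bigcup_jA_j$ is feasible and has value $J_2(v^*)$.

The reference function $f_\varnothing(x)=J_2(\Pi v)$ is defined near $\mathcal C$. It depends only on the block sums, and it is at most $\max_\Delta J_2$ on $\mathcal C$.

For fixed $x\in\mathcal C$ we have $\mathbb Eu\le1/L$ and $\mathbb Ea_j=\mathbb Eb_j=w_j$, while $d=(u,-u,a-w,b-w)$. Hoeffding's inequality for sampling without replacement gives $\Pr(\|d\|\ge\rho)\le e^{-3c_1n}$ for some $c_1>0$ and all large $n$. When $\|d\|<\rho$, the functions $f_A$ and $f_\varnothing$ agree in a neighborhood of $x$.

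Use the reward $f_A$ for $T'=\min\{T,\lfloor e^{c_1n}\rfloor\}$ rounds, and the zero reward afterwards. Compare this run with a run on $f_\varnothing$ that uses the same random bits. The latter does not depend on $A$. By a union bound over its queries and actions, the first $T'$ rounds of the two runs coincide except with probability $2e^{-c_1n}$. So for some $A$,
$$\mathcal R_\alpha(T)\ge T'\big(\alpha J_2(v^*)-\max_\Delta J_2-2e^{-c_1n}\big)=\Omega(T').\qquad∎$$

### E.2 Proof of Theorem 6

The regret never exceeds $T$. In view of Theorems 4 and 5, two bounds remain.

**The lower bound $\Omega(\min\{T,n^2\})$.** We use a multi-task construction in the style of Cohen et al. (2017). Let $\sigma=\alpha/8$, $L=\lceil1/\sigma\rceil$ and $k=\lfloor n/L\rfloor$. Take $k$ blocks of $L$ coordinates, and let $\mathcal C$ require each block sum to be at most $1$. Choose a uniformly random coordinate $i_j$ in each block. For $t\le T'=\min\{T,\lfloor(k\sigma^2/\pi)^2\rfloor\}$, let
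$$f_t(x)=\frac12\Big(\sigma Z_t+\frac1k\sum_{j=1}^kx_{i_j}\Big),$$
where the $Z_t$ are independent with density $\varphi$. Later rewards are zero.

Deleting the term $x_{i_j}$ has the same effect on an observation as shifting $Z_t$ by at most $\delta=1/(k\sigma)$. Extended by zero, $\sqrt\varphi$ is absolutely continuous, and its derivative has $L^2$ norm $\pi$. The Hellinger affinity between $\varphi$ and such a shift is thus at least $1-\pi^2\delta^2/2$. By induction over the rounds, the two transcripts have affinity at least $1-T'\pi^2\delta^2/2$. Their total variation distance is therefore at most $\pi\delta\sqrt{T'}\le\sigma$.

After the deletion, the transcript is independent of $i_j$. Hence $\mathbb E(y_t)_{i_j}\le1/L+\sigma\le2\sigma$ in the original game. The learner earns at most $3\sigma/2$ per round in expectation, while a fixed point earns at least $1/2$. Some realization of the rewards thus forces $\alpha$-regret at least $5\alpha T'/16$.

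**The upper bound $e^{Cn}$ for $\alpha<1$.** Fix a small $\gamma>0$. Use as arms the points of $\mathcal C$ of the form $\gamma\,x^\circ\odot z$ with $z\in\mathbb Z^n$. Optimality of $x^\circ$ gives $\sum_ix_i/x_i^\circ\le n$ on $\mathcal C$, so there are $K\le2^{n(1+1/\gamma)}$ arms.

Round $(1-\gamma)x^*$ up to this lattice. The result lies below $(1-\gamma)x^*+\gamma x^\circ$, so it is an arm. By Lemma 1, its reward in each round is at least $(1-\gamma)^2f_t(x^*)$.

For rewards in $[0,1]$, the algorithm Exp3 earns in expectation at least $1-(e-1)\gamma$ times the reward of the best arm, minus $K\log K/\gamma$ (Auer et al., 2002, Theorem 3.1). Choosing $\gamma$ with $(1-(e-1)\gamma)(1-\gamma)^2\ge\alpha$ completes the proof. ∎
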